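# Network Pairwise Comparison above and below the Kesten–Stigum Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two independent networks are observed on a common node set, and the question is whether their probability matrices $\Omega$ and $\widetilde\Omega$ agree. For the degree-corrected mixed-membership (DCMM) model, Jin, Ke, Luo and Ma gave a test with full power when $r=\|\Omega-\widetilde\Omega\|^2/(\|\Omega\|+\|\widetilde\Omega\|)\to\infty$, and found inseparable pairs with $r\to0$. We show that this boundary is caused by eigenvalues below the Kesten–Stigum threshold. Once all nonzero eigenvalues exceed the threshold by a fixed factor, the boundary drops to an explicit function of the degree parameters, typically $r\asymp n^{-1/2}$. With no eigenvalue condition, the boundary is exactly $r=1$.

One polynomial-time test attains both boundaries. It is valid in finite samples under every null, and it allows severe degree heterogeneity, bounded degrees and directed edges. Lower bounds identify the new rate and the exact location of the drop.

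## 1 Introduction

We observe the adjacency matrices $A$ and $\widetilde A$ of two independent networks on the nodes $[n]$, and ask whether they have the same distribution. The question arises when a network is followed over time, or is built once from cases and once from controls. The differences of interest are often small, while the degrees can vary greatly.

We start with undirected networks. The diagonals of $A$ and $\widetilde A$ are zero, and the entries above the diagonal are independent Bernoulli variables with means $\Omega_{ij}$ and $\widetilde\Omega_{ij}$. In the DCMM model,
$$\Omega=\Theta\Pi P\Pi'\Theta,\qquad \widetilde\Omega=\widetilde\Theta\widetilde\Pi\widetilde P\widetilde\Pi'\widetilde\Theta .$$
Here $\Theta=\mathrm{diag}(\theta)$ holds positive degree parameters, the rows $\pi_i$ of $\Pi$ are probability vectors in $\mathbb R^K$, and $P$ is symmetric and nonnegative with unit diagonal. The second model has $\widetilde K$ communities. The null hypothesis is $\Omega=\widetilde\Omega$.

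Write $A^*=A-\widetilde A$, $\Delta=\Omega-\widetilde\Omega$, $\delta_1=\|\Delta\|$ and $\lambda_1=\|\Omega\|$. Let $\lambda_*$ be the smallest modulus of a nonzero eigenvalue of $\Omega$, and define $\tilde\lambda_1,\tilde\lambda_*$ likewise. Two ratios govern the problem:
$$r=\frac{\delta_1^2}{\lambda_1+\tilde\lambda_1},\qquad \tau=\min\Big\{\frac{\lambda_*^2}{\lambda_1},\ \frac{\tilde\lambda_*^2}{\tilde\lambda_1}\Big\}.$$
The first measures the difference between the networks. The second measures the weakest structure inside either of them, and $\tau=1$ is the Kesten–Stigum threshold. Our goal is to determine how small $r$ can be, given $\tau$ and the degrees, and to find one test that adapts to both.

### 1.1 Literature review and contributions

Our starting point is Jin, Ke, Luo and Ma (2024). Their Interlacing Balance Measure (IBM) counts signed quadrilaterals in $A^*$. It has a normal limiting null, and full power when $r\to\infty$. They also prove a minimax lower bound for $r\to0$, using alternatives with $\tau\to0$. Ghoshdastidar et al. (2020) and Dan (2026) study separation rates without low-rank structure.

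Faster rates are known for homogeneous networks. For the balanced two-block model, Gangrade et al. (2019) detect a relabeling of somewhat more than $\sqrt n$ nodes at a large constant signal-to-noise ratio. The closest recent work is Brahma, Agterberg and Chen (2026), who test the larger null hypothesis that two probability matrices have the same column space. Their minimax rate corresponds to $r\asymp n^{-1/2}$. Their power theorem requires edge probabilities of a common order, average degree much larger than $\sqrt n$, and $\lambda_*\asymp\lambda_1$. A similar gain over cycle counts appears in one-sample testing (Cammarata and Ke, 2022).

We propose the *Projected Wedge Score* (PWS), which improves the IBM theorem in three ways.

1. **A polynomially smaller boundary.** If $\tau\ge1+\epsilon$, PWS has full power when $r\gg\|w\|_3^3/\|w\|^3$, where $w=\theta+\tilde\theta$. Under a mild extra condition, this improves to a quantile-based rate, for which we prove a lower bound for every degree profile.
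2. **Exact constants.** For arbitrary $\tau$, it suffices that $r\ge1+\epsilon$. When $r\to0$, the fast rate already holds for $\tau\ge\frac12+\epsilon$. None of the thresholds $r=1$, $\tau=1$ and $\tau=\frac12$ can be lowered.
3. **Fewer assumptions.** The level is guaranteed for every $n$ and every null, and the degrees need not diverge.

For example, take two balanced, well-separated blocks with average degree $d$, where $1\ll d\ll n$, and relabel $k\le n/2$ nodes. Then $r\asymp kd/n$. The IBM theorem needs $k\gg n/d$, while PWS needs $k\gg\sqrt n/d$.

Several ideas are borrowed. Learning directions on part of the data and testing on the rest appears in Gangrade et al. (2019) and MacDonald, Levina and Zhu (2024). Non-backtracking matrices are known to reach the Kesten–Stigum threshold (Krzakala et al., 2013; Bordenave, Lelarge and Massoulié, 2018). The general result of Stephan and Massoulié (2020) needs $n\max\Omega_{ij}=n^{o(1)}$, so we prove a new recovery result, Lemma B.2. It draws on self-avoiding walks and random colors (Massoulié, 2014; Hopkins and Steurer, 2017), and on zero counting for characteristic polynomials (Tao, 2013; Bordenave, Chafaï and García-Zelada, 2022; Mohanty and Rajaraman, 2025). The lower bounds use random signs and second moments, as in Mossel, Neeman and Sly (2015) and Jin et al. (2024).

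### 1.2 The PWS statistic for signed graphs

If we knew a vector $x$ with $\|\Delta x\|\asymp\delta_1\|x\|$, we could test the $n$ coordinates of $A^*x$ instead of the whole matrix $A^*$. We learn a small subspace containing such a vector, and then test on held-out edges.

**Learning directions.** Fix an integer $L\ge3$ and give the nodes independent uniform colors $c_i\in[L]$. For $S\subset[n]$, a *state* is a pair $(i,b)$ with $i\in S$ and $b\in[L]\setminus\{c_i\}$. For a symmetric matrix $X$, define a matrix indexed by states:
$$\mathcal L(X)_{(i,b),(j,b')}=X_{ij}\,1\{b'=c_i,\ c_j\ne b\}.$$
A state records the present node and the color of the previous one. Any three consecutive nodes of a walk therefore have different colors.

List the eigenvalues $z_1,z_2,\dots$ of $\mathcal L(X)$ by decreasing modulus, padded with zeros. Take the real vectors in the sum of the generalized eigenspaces with $|z|>|z_{m+1}|$. Map them to $\mathbb R^n$ by $(Qv)_i=(L-1)^{-1}\sum_bv_{(i,b)}$, with zeros outside $S$. The image $\mathcal V_m(X,S)$ has dimension at most $m$.

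**Scoring wedges.** For $J$ disjoint from $S$ and distinct $i,k\in S$, count the signed and unsigned two-step paths through $J$:
$$Y_{ik}=\sum_{j\in J}A^*_{ji}A^*_{jk},\qquad \bar Y_{ik}=\sum_{j\in J}|A^*_{ji}A^*_{jk}|.$$
With the convention $0/0=0$, put
$$T(\mathcal V,J,S)=\sup_{B\in\mathrm{span}\{xx':\,x\in\mathcal V\}}\frac{\big(\sum_{i<k}B_{ik}Y_{ik}\big)^2}{\sum_{i<k}B_{ik}^2\bar Y_{ik}}.$$

**Splitting and combining.** Independently of the colors, assign each node to one of $L$ folds, independently and uniformly. For a fold $J$, let $J^+$ be the next fold in cyclic order, and put $S_0=[n]\setminus(J\cup J^+)$.

We also use a version of $S_0$ with the hubs removed. For $i\in S_0$, let $d_i=\sum_{j\in J^+}(A_{ij}+\widetilde A_{ij})$ and $g_i=d_i(d_i-1)$. Let $\hat d$ be the least positive integer with
$$\sum_{i\in S_0}g_i1\{d_i>\hat d\}\le L^{-2}\sum_{i\in S_0}g_i,$$
and put $S_1=\{i\in S_0:d_i\le\hat d\}$. The PWS statistic is
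$$\Psi_n=\sum_{3\le L\le3+\log n}\ \sum_{1\le m\le3+\log n}\frac1{8L^3m^4}\sum_{J,S,X}T\big(\mathcal V_m(X,S),J,S\big).$$
The inner sum has $8L$ terms, over folds $J$, sets $S\in\{S_0,S_1\}$ and matrices $X\in\{A,\widetilde A,A+\widetilde A,A^*\}$.

**Remark 1.** Each term needs one spectral decomposition and one weighted least squares fit, so the cost is polynomial in $n$. No model parameter is used, including $K$.

### 1.3 Content

Section 2 states the upper and lower bounds, and Section 3 discusses their scope. All proofs are in the appendices.

## 2 Main results

### 2.1 Regularity conditions and rates

Recall that $w=\theta+\tilde\theta$. Our main condition is the following.

**(R1)** $K$ and $\widetilde K$ are bounded, and $w_{\max}\to0$. Moreover $\|P\|\le C$ and $\Pi'\Theta^2\Pi\succeq C^{-1}\|\theta\|^2I$, and the same holds for the second model.

These are the conditions of Jin et al. (2024), without their requirement that $\|\theta\|,\|\tilde\theta\|\to\infty$. The next condition is used only to identify hubs.

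**(R2)** $\|w\|\to\infty$, and $\sum_j(\Omega_{ij}+\widetilde\Omega_{ij})\ge C^{-1}w_i\|w\|_1$ for all $i$.

For $\eta\in(0,1)$, let $u_\eta$ be the least $u$ with $\sum_iw_i^21\{w_i>u\}\le\eta\|w\|^2$. Define
$$\kappa=\|w\|_3^3/\|w\|^3,\qquad \kappa_\eta=u_\eta/\|w\|.$$
Both are unchanged when $w$ is rescaled, and $\eta\kappa_\eta\le\kappa\le w_{\max}/\|w\|$. If the $w_i$ have a common order, both are of order $n^{-1/2}$. For the power law $w_i\propto i^{-\beta}$ with $0\le\beta<1/2$, we still have $\kappa_\eta\asymp n^{-1/2}$ for every fixed $\eta$.

### 2.2 The null behavior and power of PWS for DCMM

**Theorem 2.1 (Null behavior).** *For every $n$ and every symmetric $\Omega=\widetilde\Omega\in[0,1]^{n\times n}$, we have $\mathbb E[\Psi_n\mid A+\widetilde A,\text{ folds, colors}]\le1$. Hence the test that rejects when $\Psi_n>1/\alpha$ has level $\alpha$.*

**Remark 2.** The conditional null law of $\Psi_n$ is known: swap each pair $(A_{ij},\widetilde A_{ij})$ independently with probability $1/2$. The resulting randomization test, with ties broken at random, has size exactly $\alpha$. Its critical value is at most $1/\alpha$, so the next theorem covers it too.

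**Theorem 2.2 (Power).** *Fix $\epsilon\in(0,1)$. Assume (R1) and one of the following:*

- *(a) $r\ge1+\epsilon$;*
- *(b) $\tau\ge1+\epsilon$ and $r/\kappa\to\infty$;*
- *(c) $\tau\ge\frac12+\epsilon$, $r\to0$ and $r/\kappa\to\infty$.*

*Then $\Psi_n\to\infty$ in probability. If (R2) also holds, then $\kappa$ may be replaced by $\kappa_\eta$ in (b) and (c), where $\eta>0$ depends only on $\epsilon$ and the constants in (R1)–(R2).*

If $\alpha$ tends to zero slowly, both error probabilities tend to zero. Part (a) alone contains the power guarantee of IBM. Parts (b) and (c) reach into the range $r\to0$, where the signal-to-noise ratio of IBM, which has order $r^2$, vanishes.

### 2.3 The minimax lower bounds for DCMM

Let $h\in\mathbb R^n$ be any sequence of positive vectors with $h_{\max}\to0$ and $\|h\|\to\infty$.

**Theorem 2.3 (The rate).** *Fix $\eta\in(0,1)$, compute $\kappa_\eta$ from $h$, and let $0<r_n=o(\kappa_\eta)$. There are a two-community model $\Omega$ and a family of two-community models $\widetilde\Omega$, with $\theta=\tilde\theta=h$, such that every pair satisfies (R1)–(R2), $\tau\to\infty$ and $r\ge r_n$. For any test, the Type I error at $(\Omega,\Omega)$ plus the largest Type II error over these pairs is at least $1-o(1)$.*

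**Theorem 2.4 (The constants).** *Consider any one of the following specifications:*

- *(a) $r\to r_0$, where $0<r_0<1$;*
- *(b) $\tau\to\tau_0$ and $r\to\tau_0/2$, where $0<\tau_0<1$;*
- *(c) $\tau\to\tau_0$ and $r\sim r_n$, where $0<\tau_0<\frac12$ and $r_n\to0$ is any positive sequence.*

*There is a family of pairs that meets the specification and (R1)–(R2), with $\theta_i\sim\tilde\theta_i\sim h_i$, such that no test separates it from the null $\Omega=\widetilde\Omega=hh'$ with both worst-case errors tending to zero.*

Suppose the order of $\kappa_\eta$ does not depend on $\eta$, as in the examples above. For the class of pairs satisfying (R1)–(R2) with large enough constants and $\tau\ge\tau_0$, we obtain the following phase transition.

*Possibility.* PWS separates the hypotheses if $r\ge1+\epsilon$. When $\tau_0>1$, it does so as soon as $r\gg\kappa_\eta$.

*Impossibility.* No test beats guessing if the required separation is $o(\kappa_\eta)$. When $\tau_0<1$, no test is consistent even at a small constant separation.

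So the minimax boundary jumps from order $1$ to order $\kappa_\eta$ at $\tau_0=1$.

### 2.4 Optimality of PWS for directed-DCMM

In the directed model, all off-diagonal entries are independent, and $\Omega=\Theta\Pi P\Gamma'\mathrm{diag}(\zeta)$ with $\|\theta\|=\|\zeta\|$. Here $\Gamma$ is a second membership matrix, and $P$ is nonnegative with diagonal entries at least $C^{-1}$. We impose (R1) on both $(\theta,\Pi)$ and $(\zeta,\Gamma)$, in both networks.

Replace each matrix $X$ by $\begin{pmatrix}0&X\\X'&0\end{pmatrix}$, and put $w=(\theta+\tilde\theta,\ \zeta+\tilde\zeta)$. Give the two copies of each node the same fold and the same color. Then $r$ and $\tau$ are defined through singular values, and (R2) refers to the enlarged matrices.

**Theorem 2.5.** *With these conventions, Theorems 2.1–2.4 hold for directed networks. In the lower bounds, $\zeta=\theta$ and $\tilde\zeta=\tilde\theta$.*

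## 3 Discussion

The difficulty of comparing two networks depends on whether their own eigenvectors can be partly recovered. When they can, far smaller differences are detectable than the worst case suggests. In the window $\frac12<\tau<1$, small changes are detectable because the networks can be pooled, although some changes with $r\asymp1$ are not.

The results have three limitations. The thresholds are sharp in the minimax sense, and particular pairs can be easier. The upper and lower bounds may use different values of $\eta$, so a gap remains for profiles where the order of $\kappa_\eta$ depends on $\eta$. Finally, the weights in $\Psi_n$ were chosen for the proofs, and we have not studied its numerical performance.

## A Proof of Theorem 2.1

Fix one term of $\Psi_n$. Condition on the folds, the colors, $A+\widetilde A$, and all entries of $A^*$ except those between $J$ and $S_0$. This determines $S$, $\mathcal V_m$ and $\bar Y$. Under the null, the remaining nonzero entries of $A^*$ are independent uniform signs. So the $Y_{ik}$, $i<k$, are centered and uncorrelated, with variances $\bar Y_{ik}$.

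Choose an orthonormal basis of $\mathrm{span}\{xx':x\in\mathcal V_m\}$ for the form $\sum_{i<k}B_{ik}^2\bar Y_{ik}$, modulo its kernel. The numerator of $T$ vanishes on that kernel. Hence $T$ is a sum of at most $m^2$ squares, each with mean one. The claim follows from $\sum_{L\ge3}L^{-2}\sum_{m\ge1}m^{-2}<1$. ∎

## B Two lemmas on the colored operator

Fix $L\ge3$ and a set $S$. Let $X$ be a symmetric matrix on $S$ whose entries above the diagonal are independent, and independent of the colors. Suppose $\mathbb EX_{ij}=M_{ij}$ and $\mathrm{Var}(X_{ij})\le\Sigma_{ij}$ for $i\ne j$. Here $M$ and $\Sigma$ are symmetric, $\Sigma$ has nonnegative entries, and
$$\mathrm{rank}(M)\le C,\quad |M_{ij}|+\Sigma_{ij}\le Cw_iw_j,\quad \|\Sigma\|\le\rho,\quad \|w\|^2\le C\rho,\quad w_{\max}\to0.\tag{B.1}$$
In this appendix constants may depend on $L$. All bounds are uniform over inputs that satisfy the stated conditions.

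Write $\|x\|_w^2=\sum_iw_ix_i^2$. Let $D$ be diagonal with entry $\sqrt{w_i}$ at the state $(i,b)$, so that $\|D^2\|_F^2\le C\rho$. Put $\mathcal W=\mathcal L(X-M)/\sqrt\rho$ and $R(t)=(I-t\mathcal W)^{-1}$.

**Lemma B.1.** *Fix the colors and $0<s_0<s_1<1$. There is a random $s\in[s_0,s_1]$ such that $R(t)$ exists on $|t|=s$, the polynomial $\det(I-t\mathcal W)$ has $O_P(1)$ zeros in $|t|<s$, and for any deterministic real matrices $B_1,B_2$,*
$$\sup_{|t|=s}\|B_1(R(t)-I)B_2\|_F=O_P\big(\|B_1D\|_F\|DB_2\|_F/\sqrt\rho\big).$$

**Proof.** *Step 1: an approximate inverse.* Expand $\mathcal W^\ell$ as a sum over walks of states, with nodes $i_0,\dots,i_\ell$. Let $G_\ell$ keep the walks whose nodes are all distinct, with $G_0=I$. Let $E_\ell$ keep those where $i_1,\dots,i_\ell$ are distinct and $i_0=i_k$ for some $k\ge1$. The color rule forces $k\ge3$. Thus a walk in $E_\ell$ is a cycle followed by a possibly empty path, and it repeats no edge.

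We have $\mathcal WG_{\ell-1}=G_\ell+E_\ell$. So the polynomials $G(t)=\sum_\ell t^\ell G_\ell$ and $E(t)=\sum_\ell t^\ell E_\ell$ satisfy
$$(I-t\mathcal W)G(t)=I-E(t).\tag{B.2}$$

*Step 2: second moments.* For $\ell\ge1$,
$$\rho^{-\ell}(\Sigma^\ell)_{ij}\le Cw_iw_j/\rho.$$
For $\ell=1$ this is (B.1). For $\ell\ge2$, use $(\Sigma^\ell)_{ij}\le\|\Sigma_{i\cdot}\|\,\rho^{\ell-2}\|\Sigma_{\cdot j}\|$.

Each walk in $G_\ell$ or $E_\ell$ is a product of distinct independent centered entries. Walks with different edge sets are therefore uncorrelated. In $G_\ell$, at most $2L$ walks share an edge set, which gives
$$\mathbb E\|B_1G_\ell B_2\|_F^2\le C\|B_1D\|_F^2\|DB_2\|_F^2/\rho\qquad(\ell\ge1).$$
In a fixed row of $E_\ell$, at most two walks share an edge set. The total variance of its walks from node $i$ to node $j$ is at most
$$\rho^{-\ell}\sum_{k=3}^\ell(\Sigma^k)_{ii}(\Sigma^{\ell-k})_{ij}\le C\ell\,\frac{w_i^2}\rho\Big(1\{i=j\}+\frac{w_iw_j}\rho\Big).$$
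Dividing by $w_i$ and summing over $i$ gives at most $C\ell w_j/\rho$. Hence $\mathbb E\|D^{-1}E_\ell B_2\|_F^2\le C\ell\|DB_2\|_F^2/\rho$.

Fix $s_2\in(s_1,1)$ and sum the norms of the coefficients with weights $s_2^\ell$. Uniformly on $|t|\le s_2$,
$$\|B_1(G-I)B_2\|_F=O_P\Big(\frac{\|B_1D\|_F\|DB_2\|_F}{\sqrt\rho}\Big),\qquad \|D^{-1}EB_2\|_F=O_P\Big(\frac{\|DB_2\|_F}{\sqrt\rho}\Big).\tag{B.3}$$
In particular, $\bar E=D^{-1}ED$ has $\sup_{|t|\le s_2}\|\bar E\|_F=O_P(1)$.

*Step 3: a good circle.* Let $f(t)=\det(I-\bar E)e^{\mathrm{tr}\bar E}$, so that $f(0)=1$. If $\sigma_k$ are the singular values of $I-\bar E$, expanding $\|I-\bar E\|_F^2$ gives
$$|f|=e^{\|\bar E\|_F^2/2}\prod_k\sigma_ke^{(1-\sigma_k^2)/2}.$$
Each factor in the product is at most one. This yields Carleman's classical inequalities
$$|f|\le e^{\|\bar E\|_F^2/2},\qquad |f|\,\|(I-\bar E)^{-1}\|\le e^{(1+\|\bar E\|_F^2)/2}.$$

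Consider the analytic functions on $|t|<s_2$ that equal one at zero and are bounded by a given constant. By Jensen's formula they have a bounded number of zeros in $|t|\le s_1$. Also, $\max_{s\in[s_0,s_1]}\min_{|t|=s}|f(t)|$ is bounded away from zero on this class. Otherwise Montel's theorem would give a nonzero analytic limit with a zero on every such circle, which is impossible.

Choose $s$ to attain this maximum for our $f$. Then $f$ has $O_P(1)$ zeros in $|t|<s$, and $\sup_{|t|=s}\|(I-\bar E)^{-1}\|=O_P(1)$. By (B.2), $\det(I-t\mathcal W)$ divides $\det(I-E)$, which proves the zero count. On $|t|=s$, (B.2) also gives
$$B_1(R-I)B_2=B_1(G-I)B_2+(B_1GD)(I-\bar E)^{-1}(D^{-1}EB_2).$$
By (B.3), $\|B_1GD\|_F=O_P(\|B_1D\|_F)$, and both terms have the required order. ∎

**Lemma B.2.** *Let $\xi$ be a unit eigenvector of $M$ whose eigenvalue $\mu$ satisfies $(1-2/L)|\mu|\ge(1+\epsilon')\sqrt\rho$, with $\epsilon'>0$ fixed. Then $\|\xi\|_\infty\le Cw_{\max}$. With probability tending to one, there are $m=O_P(1)$ and $x\in\mathcal V_m(X,S)$ such that*
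$$\|x\|_w=O_P(\|\xi\|_w),\qquad \|B(x-\xi)\|=o_P(\|B\|_F)\quad\text{for each deterministic }B.$$

**Proof.** Write $M=\sum_l\mu_l\xi_l\xi_l'$, with orthonormal $\xi_l$, nonzero $\mu_l$ and $\xi_1=\xi$. Since $\sqrt\rho\le|\mu|\le C\rho$, the number $\rho$ is bounded below. Moreover,
$$|\mu_l\xi_l(i)|\le\|M_{i\cdot}\|\le Cw_i\sqrt\rho,\tag{B.4}$$
which proves the first claim.

*Step 1: the mean has bounded rank.* Index a matrix $N$ by ordered pairs of distinct colors, with $N_{(b,c),(b',c')}=1\{b'=c,\ c'\ne b\}$. Its row sums equal $L-2$. After permuting rows and columns, it is block diagonal with blocks $\mathbf 1\mathbf 1'-I$ of size $L-1$, so it is invertible. Define
$$U_{(i,b),(b',c',l)}=\sqrt L\,\xi_l(i)1\{(b,c_i)=(b',c')\},\qquad H=\frac{N\otimes\mathrm{diag}(\mu_l)}{L\sqrt\rho}.$$
Comparing entries shows that
$$\mathcal X:=\mathcal L(X)/\sqrt\rho=UHU'+\mathcal W.$$
Also $\|U\|\le\sqrt L$. Put $y=L^{-1/2}\mathbf 1\otimes e_1$ and $v=Uy$. Then $Qv=\xi$ and $Hy=\gamma y$, where $\gamma=(1-2/L)\mu/\sqrt\rho$.

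The matrix $H$ has bounded size. By the pigeonhole principle, one of a fixed finite family of intervals $[s_0,s_1]\subset((1+\epsilon'/2)^{-1},1)$ stays a fixed distance from $1/|z|$ for all eigenvalues $z$ of $H$. Apply Lemma B.1 to that interval. All estimates below are uniform on $|t|=s$, where $|t\gamma|$ exceeds one by a fixed amount.

*Step 2: a small finite-dimensional perturbation.* Let $\Phi=(I-tH)^{-1}tH$ and $F=U'RU-I$. The matrix $\Phi$ is block diagonal in $l$. Its $l$th block is $zN(I-zN)^{-1}$ at $z=t\mu_l/(L\sqrt\rho)$. This rational function vanishes at zero and tends to $-I$ at infinity, and $z$ stays away from its poles. Therefore
$$\|\Phi_l\|\le C\min\{1,|\mu_l|/\sqrt\rho\}.$$
By (B.4), it follows that $\|\Phi_l\|\,|\xi_l(i)|\le Cw_i$.

The $(l,k)$ block of $U'U$ is diagonal, with entries $L\sum_{i:c_i=c}\xi_l(i)\xi_k(i)$. Over the random colors, these have mean $1\{l=k\}$ and variance at most $L\sum_i\xi_l(i)^2\xi_k(i)^2$. By Lemma B.1, the $(l,k)$ block of $U'(R-I)U$ is $O_P(\|\xi_l\|_w\|\xi_k\|_w/\sqrt\rho)$. Since $\|\xi_l\|_w^2\le w_{\max}$, the $(l,k)$ block of $\Phi F$ is $O_P(w_{\max}^{1/2}\|\xi_k\|_w)$. Hence $\|\Phi F\|=o_P(1)$, and
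$$y_1:=(I-\Phi F)^{-1}\Phi Fy\quad\text{satisfies}\quad\|y_1\|=O_P(w_{\max}^{1/2}\|\xi\|_w).$$

*Step 3: the spectral projection.* Direct multiplication and Sylvester's determinant identity give
$$(I-t\mathcal X)RU=U(I-tH)(I-\Phi F),\tag{B.5}$$
$$\det(I-t\mathcal X)=\det(I-t\mathcal W)\det(I-tH)\det(I-\Phi F).$$
When $\|\Phi F\|<1$ on the circle, the last factor has winding number zero. By the argument principle, the number $m$ of eigenvalues of $\mathcal X$ with modulus above $1/s$ is $O_P(1)$. It is at least one, because $|s\gamma|>1$.

Let $\mathrm{av}$ denote the average over $|t|=s$. The matrix $I-\mathrm{av}(I-t\mathcal X)^{-1}$ is the real spectral projection for these $m$ eigenvalues. So
$$x=Q\big[v-\mathrm{av}(I-t\mathcal X)^{-1}v\big]\in\mathcal V_m(X,S).$$
By (B.5), $(I-t\mathcal X)^{-1}v=RU(y+y_1)/(1-t\gamma)$. Also $\mathrm{av}(1-t\gamma)^{-1}=0$. Therefore
$$x-\xi=-\mathrm{av}\,\frac{Q(R-I)v+QUy_1+Q(R-I)Uy_1}{1-t\gamma}.$$
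Lemma B.1 and the bound on $y_1$ now give
$$\|B(x-\xi)\|=O_P\Big(\Big[\frac{\|B\,\mathrm{diag}(w)^{1/2}\|_F}{\sqrt\rho}+w_{\max}^{1/2}\|B\|\Big]\|\xi\|_w\Big).$$
For $B=\mathrm{diag}(w)^{1/2}$ this is $O_P(\|\xi\|_w)$. For general $B$ it is $O_P(w_{\max}\|B\|_F)$. ∎

## C Proof of Theorem 2.2

In this appendix $C$ and $c$ do not depend on $L$, although $O_P$ and $o_P$ terms may. Write $I_S$ for the coordinate projection onto $S$, and put $w_S=I_Sw$ and $M^S=I_SMI_S$.

Condition (R1) gives, for either network,
$$\Omega_{ij}\le C\theta_i\theta_j,\qquad \lambda_1\asymp\|\theta\|^2,\qquad |z(i)|\le C\|z\|\theta_i/\|\theta\|\quad\text{for }z\in\mathrm{col}(\Omega).\tag{C.1}$$
The first bound is immediate, and it gives $\lambda_1\le C\|\theta\|^2$. If $p$ is the first column of $\Theta\Pi$, then $\Omega\ge P_{11}pp'$ entrywise, so $\lambda_1\ge c\|\theta\|^2$. Finally, $z=\Theta\Pi a$ implies $\|a\|\le C\|z\|/\|\theta\|$, which gives the last bound.

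### C.1 The wedge score

**Lemma C.1.** *Let $J,S$ be deterministic and disjoint, and let $x\in\mathcal V$ be deterministic and supported on $S$. Put*
$$a=\|I_J\Delta x\|^2,\qquad b=\sum_{i,j}\Delta_{ji}^2x_i^2,\qquad q=\|w\|\,\|x\|_w^2.$$
*If $a/(b+q)\to\infty$, then $T(\mathcal V,J,S)\to\infty$ in probability.*

**Proof.** Let $Y(x)=\sum_{j\in J}\sum_{i\ne k}A^*_{ji}A^*_{jk}x_ix_k$. Its mean is at least $a-b$, and its terms for different $j$ are independent. Put $v_j=\sum_i\mathrm{Var}(A^*_{ji})x_i^2\le Cw_j\|x\|_w^2$. Split the $j$th term into its quadratic and linear parts in the centered entries. These are uncorrelated, so its variance is at most
$$2v_j^2+8v_j\Big[(\Delta x)_j^2+\sum_i\Delta_{ji}^2x_i^2\Big].$$
Thus $\mathrm{Var}\,Y(x)\le Cq(q+a+b)=o(a^2)$, and $Y(x)\ge a/2$ with probability tending to one. Also $\mathbb E\sum_{i\ne k}x_i^2x_k^2\bar Y_{ik}\le Cq^2=o(a^2)$. Take $B=xx'$ in the definition of $T$. ∎

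### C.2 Removing hubs

**Lemma C.2.** *Assume (R1)–(R2), fix $L$, and take $\eta=cL^{-2}$ with $c$ small. For every fold, with probability tending to one, $\|w_{S_0\setminus S_1}\|^2\le CL^{-2}\|w\|^2$. Moreover, $\|w_{S_1}\|_3^3=O_P(u_\eta\|w\|^2)$.*

**Proof.** Put $a=\|w\|_1/L$. Since $\|w\|_1\ge\|w\|^2/w_{\max}$, we have $\|w\|=o(a)$. By Chebyshev's inequality,
$$\sum_{j\in J^+}\theta_j\pi_j=L^{-1}\sum_j\theta_j\pi_j+O_P(\|w\|),$$
and the same holds for the second network. Let $\bar d_i=\mathbb E[d_i\mid\text{folds}]$. By (R2), with probability tending to one, $caw_i\le\bar d_i\le Caw_i$ for all $i\in S_0$. Likewise $\|w_{S_0}\|^2\ge\|w\|^2/4$. Condition on such folds.

The $d_i$ are independent, and each is a sum of independent Bernoulli variables. So the $k$th factorial moment of $d_i$ is at most $\bar d_i^{\,k}$, and
$$\mathbb Eg_i=\bar d_i^{\,2}-O(w_i^2\|w\|^2),\qquad \sum_i\mathbb Eg_i^2\le4\sum_i(\bar d_i^{\,4}+\bar d_i^{\,2})=o(a^4\|w\|^4).$$
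Hence $\sum_ig_i\asymp a^2\|w\|^2$ with probability tending to one. For any deterministic $d^*$, the sum $\sum_ig_i1\{d_i>d^*\}$ is within $o_P(a^2\|w\|^2)$ of its mean.

Take $d^*=au_\eta/\eta$. It diverges, because $u_\eta\|w\|_1\ge(1-\eta)\|w\|^2$. If $w_i\le u_\eta$, then
$$\mathbb Eg_i1\{d_i>d^*\}\le\bar d_i^{\,3}/(d^*-2)\le C\eta a^2w_i^2.$$
The other nodes contribute at most $C\eta a^2\|w\|^2$ in total, by the definition of $u_\eta$. Our choice of $\eta$ then gives $\hat d\le d^*$ with probability tending to one.

Call $i$ *exceptional* if $d_i<\bar d_i/2$. This has probability at most $C/(aw_i)$. Over exceptional nodes, therefore,
$$\mathbb E\sum w_i^2\le CL=o(\|w\|^2),\qquad \mathbb E\sum w_i^3\le C\|w\|^2/a=o(u_\eta\|w\|^2).$$
Any other removed node has $d_i\ge2$, so $g_i\ge d_i^2/2\ge ca^2w_i^2$. The definition of $\hat d$ gives the first claim. Any other retained node has $w_i\le Cd^*/a=Cu_\eta/\eta$, which gives the second. ∎

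### C.3 Completion of the proof

It suffices to argue along subsequences. In case (b) we may assume $r\le2$, since otherwise (a) applies.

In (b) and (c), both $\lambda_1$ and $\tilde\lambda_1$ are at least $\tau>1/2$, and $|\lambda_1-\tilde\lambda_1|\le\delta_1\le\sqrt{2(\lambda_1+\tilde\lambda_1)}$. Hence $\lambda_1\asymp\tilde\lambda_1\asymp\|w\|^2$. In (a), $\lambda_1+\tilde\lambda_1\ge r>1$. In every case, $\|w\|\ge c$ and $\delta_1^2\asymp r\|w\|^2$.

Fix a large $L$, depending only on $\epsilon$ and the constants in the conditions. Use $S=S_1$ for the assertion involving $\kappa_\eta$, and $S=S_0$ otherwise. The inequalities below hold with probability tending to one.

*Step 1: a direction that sees $\Delta$.* In (a), let $\xi_0$ be a leading unit eigenvector of $\Delta$. Then $|\xi_0(i)|\le\|\Delta_{i\cdot}\|/\delta_1\le Cw_i$.

In (b) and (c), let $\mathcal P$ and $\widetilde{\mathcal P}$ project onto the column spaces of $\Omega$ and $\widetilde\Omega$. Since $\Delta(I-\mathcal P)=-\widetilde\Omega(I-\mathcal P)$, we have
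$$\Delta=\Delta\mathcal P+\widetilde{\mathcal P}\Delta(I-\mathcal P).$$
Thus $\delta_1\le\|\Delta\mathcal P\|+\|\Delta\widetilde{\mathcal P}\|$. By symmetry, assume that a unit vector $\xi_0\in\mathrm{col}(\Omega)$ has $\|\Delta\xi_0\|\ge\delta_1/2$. By (C.1), $|\xi_0(i)|\le Cw_i/\|w\|$.

In all cases $\|\xi_0\|_\infty\to0$ and $\|\Delta\|_F\le C\delta_1$. Over the random folds, the vector $\Delta I_{S_0}\xi_0$ has total variance at most $\|\xi_0\|_\infty^2\|\Delta\|_F^2$. So, for every fold,
$$\Delta I_{S_0}\xi_0=(1-2/L)\Delta\xi_0+o_P(\delta_1).\tag{C.2}$$
Choose a fold with $\|I_J\Delta\xi_0\|\ge\delta_1/(2\sqrt L)$. If $S=S_1$, Lemma C.2 gives $\|I_{S_0\setminus S}\xi_0\|\le C/L$. For large $L$ we conclude that
$$\|I_J\Delta I_S\xi_0\|\ge\delta_1/(4\sqrt L).\tag{C.3}$$

*Step 2: this direction is above the threshold.* Make the following choices, all of which satisfy (B.1) on $S$.

| Case | $X$ | $M$ | $\Sigma$ | $\rho$ |
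|---|---|---|---|---|
| (a) | $A^*$ | $\Delta$ | $\Omega+\widetilde\Omega$ | $\lambda_1+\tilde\lambda_1$ |
| (b) | $A$ | $\Omega$ | $\Omega$ | $\lambda_1$ |
| (c) | $A+\widetilde A$ | $\Omega+\widetilde\Omega$ | $\Omega+\widetilde\Omega$ | $\lambda_1+\tilde\lambda_1$ |

Let $\mathcal E$ be the span of the eigenvectors of $M^S$ with $|\mu|\ge(1+\epsilon/4)\sqrt\rho$. We claim that
$$\mathrm{dist}(I_S\xi_0,\mathcal E)=o_P(1),\qquad \|w\|\,\|\xi\|_w^2=o_P(\delta_1^2)\quad\text{for all unit eigenvectors }\xi\in\mathcal E.\tag{C.4}$$
We use the following consequence of the spectral theorem: if $|\nu|\ge(1+\epsilon/3)\sqrt\rho$ and $\|(M^S-\nu)z\|=o_P(|\nu|)$, then $\mathrm{dist}(z,\mathcal E)=o_P(1)$.

In (a), (C.2) lets us apply this with $z=I_S\xi_0$ and $\nu=\pm(1-2/L)\delta_1$. Also $\|w\|\|\xi\|_w^2\le\|w\|w_{\max}=o(\delta_1^2)$. This proves (C.4).

For (b) and (c), Chebyshev's inequality and, if needed, Lemma C.2 give $\|w_{S^c}\|^2\le C\|w\|^2/L$. Let $\Xi$ hold orthonormal eigenvectors spanning $\mathrm{col}(\Omega)$. By (C.1), $\Xi'I_S\Xi\succeq(1-C/L)I$. It follows that $\mathrm{col}(\Omega^S)=I_S\,\mathrm{col}(\Omega)$, and that the nonzero eigenvalues of $\Omega^S$ have modulus at least $(1-C/L)\lambda_*$. The same holds for $\widetilde\Omega$, and
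$$|z(i)|\le C\|z\|\,w_i1\{i\in S\}/\|w\|\qquad\text{for }z\in\mathrm{col}(\Omega^S)\cup\mathrm{col}(\widetilde\Omega^S).\tag{C.5}$$

In (b), for large $L$, we get $\mathcal E=\mathrm{col}(\Omega^S)$, which contains $I_S\xi_0$.

In (c), we have $\rho\sim2\lambda_1$, $M^S=2\Omega^S-\Delta^S$ and $\delta_1=o(\sqrt\rho)$. The spectral fact applies to each unit eigenvector of $2\Omega^S$ with a nonzero eigenvalue. There are boundedly many in an orthonormal basis, so $\mathrm{dist}(I_S\xi_0,\mathcal E)=o_P(1)$. A unit eigenvector $\xi\in\mathcal E$ equals $\Omega^S\xi/\mu+\widetilde\Omega^S\xi/\mu$. The two summands are $(\xi\pm\Delta^S\xi/\mu)/2$, so they have norm at most one, and (C.5) applies to each.

In both cases, therefore, $\|w\|\|\xi\|_w^2\le C\|w_S\|_3^3/\|w\|$. This is at most $C\kappa\|w\|^2$. When $S=S_1$, it is $O_P(\kappa_\eta\|w\|^2)$ by Lemma C.2. Since $\delta_1^2\asymp r\|w\|^2$, (C.4) follows.

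*Step 3: recovery and testing.* The space $\mathcal E$ has bounded dimension. By (C.3)–(C.4), it contains a unit eigenvector $\xi$ with $\|I_J\Delta\xi\|\ge c\delta_1/\sqrt L$.

The objects $J,S,\xi$ depend only on the folds and on the edges between $S_0$ and $J^+$. Condition on these. The colors and the edges inside $S$ keep their law, and $(1-2/L)(1+\epsilon/4)>1$ for large $L$. So Lemma B.2 supplies $m=O_P(1)$ and $x\in\mathcal V_m(X,S)$.

Apply its conclusion with $B=I_J\Delta$, and with the diagonal matrix $B_0$ of column norms of $\Delta$. Since $\|B_0\xi\|\le\|\xi\|_\infty\|\Delta\|_F$, we obtain
$$\|I_J\Delta x\|^2\ge c\delta_1^2/L,\qquad \sum_{i,j}\Delta_{ji}^2x_i^2=\|B_0x\|^2=o_P(\delta_1^2),\qquad \|w\|\|x\|_w^2=o_P(\delta_1^2).$$
The edges between $J$ and $S$ have not been used. Conditioning on everything else, Lemma C.1 gives $T(\mathcal V_m,J,S)\to\infty$ in probability. Finally, $\Psi_n\ge T/(8L^3m^4)$ with probability tending to one. ∎

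## D Proof of Theorems 2.3–2.4

Both proofs index the alternatives by uniform signs $\sigma\in\{\pm1\}^n$. Let $\sigma^*$ be an independent copy, and put $e_i=\sigma_i\sigma_i^*$. Suppose an observed entry $f$ has null mean $p_f$, shifted by $q_f(\sigma)$ under the alternative. The divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E\prod_f\Big(1+\frac{q_f(\sigma)q_f(\sigma^*)}{p_f(1-p_f)}\Big).$$
Below, each fraction is a nonnegative coefficient times $e_j$ or $e_ie_j$. Every monomial in the $e_i$ has nonnegative mean, so enlarging the coefficients can only increase the expectation.

For $Z=\sum h_ie_i$, summed over any subset, we use the standard bounds
$$\mathbb E\exp(tZ)\le\exp(t^2\|h\|^2/2),\qquad \mathbb E\exp\Big(\frac{\beta Z^2}{2\|h\|^2}\Big)\le(1-\beta)^{-1/2}\quad(0\le\beta<1).$$

### D.1 Proof of Theorem 2.3

Order the nodes by decreasing $h_i$. Let $\mathcal H$ be the shortest initial segment with $\|h_{\mathcal H}\|^2>\eta\|h\|^2$. Then $\|h_{\mathcal H}\|^2\sim\eta\|h\|^2$, and $h_i\ge\kappa_\eta\|h\|$ on $\mathcal H$. Consequently $\|h_{\mathcal H}\|_1\le\|h\|/\kappa_\eta$.

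Let $y_i$ alternate between $1$ and $-1$ along $\mathcal H$, and put $y_i=0$ elsewhere. The two sign classes have sums of $h_i^2$ that differ by at most $h_{\max}^2$. For $\nu\in(0,1)$, put $\tilde y_i=y_i$ on $\mathcal H$ and $\tilde y_i=\nu\sigma_i$ elsewhere. Define
$$\Omega_{ij}=h_ih_j(2+y_iy_j)/3,\qquad \widetilde\Omega_{ij}=h_ih_j(2+\tilde y_i\tilde y_j)/3.$$
These are DCMM models with $P_{12}=1/3$ and memberships $((1+y_i)/2,(1-y_i)/2)$, respectively with $\tilde y$ in place of $y$. The pure nodes in $\mathcal H$ give $\Pi'\Theta^2\Pi\succeq(\eta/3)\|h\|^2I$ in both models. So (R1)–(R2) hold and $\tau\asymp\|h\|^2$.

The $\mathcal H\times\mathcal H^c$ block of $\Delta$ has norm $\nu\|h_{\mathcal H}\|\|h_{\mathcal H^c}\|/3$. Hence $r\ge c_\eta\nu^2\|h\|^2$ for some $c_\eta>0$. Choose $\nu^2=r_n/(c_\eta\|h\|^2)$, which tends to zero.

For $i\in\mathcal H$ and $j\notin\mathcal H$, the coefficient of $e_j$ is at most $\nu^2h_ih_j$. For $i,j\notin\mathcal H$, the coefficient of $e_ie_j$ is at most $\nu^4h_ih_j$. Put $Z=\sum_{j\notin\mathcal H}h_je_j$. Using $1+x\le\exp(x)$ and then the Cauchy–Schwarz inequality,
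$$1+\chi^2\le\mathbb E\exp\big(\nu^2\|h_{\mathcal H}\|_1Z+\nu^4Z^2/2\big)\le\frac{\exp(\nu^4\|h_{\mathcal H}\|_1^2\|h\|^2)}{(1-2\nu^4\|h\|^2)^{1/4}}.$$
Here $\nu^2\|h_{\mathcal H}\|_1\|h\|\le r_n/(c_\eta\kappa_\eta)\to0$ and $\nu^2\|h\|\to0$. So $\chi^2\to0$, and the total variation distance tends to zero. ∎

### D.2 Proof of Theorem 2.4

For real sequences $a,b$ with $\limsup(a^2+b^2)<1$, take
$$\Omega_{ij}=h_ih_j\Big(1+\frac{a\sigma_i\sigma_j}{\|h\|}\Big),\qquad \widetilde\Omega_{ij}=h_ih_j\Big(1+\frac{b\sigma_i\sigma_j}{\|h\|}\Big).$$
Put $\beta=(a^2+b^2)/(1-h_{\max}^2)$ and $Z=\sum_ih_ie_i$. Against the null $(hh',hh')$,
$$1+\chi^2\le\mathbb E\exp\big(\beta Z^2/(2\|h\|^2)\big)\le(1-\beta)^{-1/2}=O(1).$$
By the Cauchy–Schwarz inequality, a test whose Type I error vanishes has vanishing average power.

Restrict to the signs with $|\sum_ih_i^2\sigma_i|\le h_{\max}^{1/2}\|h\|^2$, which have probability $1-o(1)$. Then $\Omega$ is a DCMM model with $\theta=(1+a/\|h\|)^{1/2}h$ and two balanced communities, or one community if $a=0$. The same holds for $\widetilde\Omega$ with $b$, and (R1)–(R2) are satisfied.

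The vectors $h$ and $(h_i\sigma_i)_i$ have Gram matrix $\|h\|^2(I+o(1))$. So the nonzero eigenvalues of $\Omega$ are asymptotic to $\|h\|^2$ and, if $a\ne0$, to $a\|h\|$. Also $\delta_1=|a-b|\,\|h\|$. Hence $r\sim(a-b)^2/2$, and $\tau$ is asymptotic to the smallest nonzero value among $a^2,b^2$. The three specifications follow from these choices:

- for (a), take $a=-b=\sqrt{r_0/2}$;
- for (b), take $a=0$ and $b=\sqrt{\tau_0}$;
- for (c), take $a=\sqrt{\tau_0}$ and $b=a-\sqrt{2r_n}$. ∎

## E Proof of Theorem 2.5

The enlarged adjacency matrices are symmetric, with independent entries above the diagonal. Their means are the enlarged probability matrices, except at entries joining two copies of one node. Those entries are never used, since the two copies share a color and a fold.

The proof of (C.1) applies with $(\theta,\zeta)$ in place of $\theta$. For the lower bound on $\lambda_1$, use the first columns of $\Theta\Pi$ and $\mathrm{diag}(\zeta)\Gamma$. Independence of folds and colors across nodes was used only to bound variances of linear sums, in Lemma B.2, Lemma C.2 and Section C.3. Tying the two copies together at most doubles these bounds. Thus Theorems 2.1 and 2.2 carry over.

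For Theorem 2.3, use $\widetilde\Omega_{ij}=h_ih_j(2+y_i\tilde y_j)/3$. The block that bounds $\delta_1$ from below is unchanged. Only the factors linear in $e_j$ remain, so the same bound on $\chi^2$ applies.

For Theorem 2.4, replace $\sigma_i\sigma_j$ by $\sigma_i\sigma_j^\dagger$, where $\sigma^\dagger$ is an independent sign vector subject to the same balance restriction. The singular values have the same asymptotics as before. With $Z^\dagger$ an independent copy of $Z$, the unrestricted mixture satisfies
$$1+\chi^2\le\mathbb E\exp\big(\beta ZZ^\dagger/\|h\|^2\big)\le(1-\beta^2)^{-1/2}=O(1),$$
and the conclusion follows as in Section D.2. ∎
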